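\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\Dm}{\bm{\Delta}^m}
\newcommand{\eps}{\varepsilon}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Purity Maximization over Density Matrices\\ Is NP-Hard to Approximate within $m^{1-\eps}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The nuclear norm is constant on the $m\times m$ Hermitian positive semidefinite matrices of unit trace, so low rank has to be promoted by non-convex means. Li, Rangapuram and Slawski proposed to reward the squared Frobenius norm, or purity, which ranges from $1/m$ to $1$. We show that in the worst case no polynomial-time method does essentially better than returning an arbitrary matrix that fits the data, unless $\mathrm P=\mathrm{NP}$. For every $\eps>0$, it is NP-hard to distinguish linear measurements that are fitted exactly by a matrix of rank one from measurements for which every fit, even with an inverse polynomial error, has purity at most $m^{-1+\eps}$.

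\medskip\noindent The exponent is optimal. The result also gives optimal lower bounds for minimizing the rank, the von Neumann entropy and the Schatten quasi-norms. It further shows that inverse $\ell_\infty$-regularization, which is tractable on the simplex, has no tractable matrix counterpart. The reduction is deterministic and does not use the PCP theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the recovery of a low-rank element $B^*$ of
\[
\Dm=\{B\in\mathbb C^{m\times m}:\ B=B^H,\ B\succeq0,\ \tr(B)=1\}
\]
from linear measurements $Y_i=\scp{X_i}{B^*}$, $i=1,\dots,n$, or $\Y=\X(B^*)$ for short. This is the setting of quantum state tomography (Gross et al., 2010). The elements of $\Dm$ are called density matrices, and those of rank one are called pure states.

The nuclear norm equals one throughout $\Dm$ and is therefore of no use as a regularizer. Li, Rangapuram and Slawski (2016) replace it by the negative of the \emph{purity} $\|B\|_2^2$. With $R_n(B)=\|\Y-\X(B)\|_2^2/n$, their estimators solve
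\begin{align}
&\min_{B\in\Dm}\ R_n(B)-\lambda\|B\|_2^2,\label{eq:pen}\\
&\min_{B\in\bm D(\lambda)}\ -\|B\|_2^2,\qquad \bm D(\lambda)=\{B\in\Dm:\|\nabla R_n(B)\|_\infty\le\lambda\}.\label{eq:dan}
\end{align}
They also discuss the following alternatives.
\begin{itemize}
\item \emph{A rank constraint}, handled by iterative hard thresholding (Kyrillidis et al., 2013).
\item \emph{Other concave functions of the spectrum}, such as the von Neumann entropy or $\tr(B^q)$ with $0<q<1$.
\item \emph{The inverse spectral norm.} For vectors in the simplex $\Delta^p$, the corresponding problem splits into $p$ convex programs (Pilanci et al., 2012). Li et al.\ remark that this does not appear to extend to matrices.
\end{itemize}
Under a restricted strong convexity condition, plain empirical risk minimization (ERM) over $\Dm$ already recovers $B^*$. Regularization is meant to help when that condition fails, and experiments with random measurements show that it can. We ask what can be guaranteed for general measurements. Suppose that the data come from a pure state. Can one efficiently find a fit that is appreciably purer than the maximally mixed state $I/m$? We prove that one cannot, whichever regularizer or algorithm is used.

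\paragraph{Related work.} Exact maximization of a convex quadratic over a polytope is NP-hard (Pardalos and Vavasis, 1991). Bellare and Rogaway (1995) and Brieden (2002) prove inapproximability results for quadratic programming and norm maximization, with factors smaller than any power of the dimension. Bhattiprolu (2026) studies the inapproximability of the $\ell_2/\ell_1$ ratio over a subspace. Hardness results for low-rank matrix completion are given by Hardt et al.\ (2014) and Chawin and Haviv (2025).

The closest result we know of is due to Guruswami, Ren and Tang (2026), following the PCP-free reductions of Bhattiprolu et al.\ (2025). They use moment matrices to show that, in a space of $m\times m$ matrices over a finite field of characteristic two, rank one is hard to distinguish from any constant rank if $\mathrm P\ne\mathrm{NP}$. If NP has no subexponential algorithms, their gap grows to $m^{c/\log\log m}$. Our problem differs in that it is over the real or complex numbers and includes positivity. It also requires control of the size of the eigenvalues, and not only of how many are non-zero.

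Our proof borrows three ideas. The rounding argument in \S\ref{sec:moments} is the sequential measurement argument for entangled games of Ito, Kobayashi and Matsumoto (2009) and Kempe et al.\ (2011). In \S\ref{sec:poly} we use the codes of Tanner (1981) and Sipser and Spielman (1996) together with expander walks (Ajtai et al., 1987). That the distance of these codes has a sum-of-squares proof was exploited by Jeronimo, Srivastava and Tulsiani (2023). The walk in \S\ref{sec:opt} is a simplified form of the wide replacement walk of Ben-Aroya and Ta-Shma (2011) and Ta-Shma (2017), of which Jeronimo et al.\ (2022) give an operator version.

\paragraph{Outline and contributions of the paper.} The main theorem and its consequences are stated in \S\ref{sec:main}. In \S\ref{sec:moments} we introduce a semidefinite relaxation of graph coloring whose moments are matrices, and a scalar functional that measures their purity. In \S\ref{sec:poly} we show that a non-colorable graph forces a polynomial loss of purity. In \S\ref{sec:opt} we sharpen this to a construction that multiplies the dimension by $P$ and divides the purity by almost $P$. This bound is the main technical contribution. It holds for matrix moments of every size, so the construction can be applied to its own output. This is done in \S\ref{sec:meas}. All proofs are given in the appendix.

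\paragraph{Notation.} We write $\|\cdot\|_q$ for the $\ell_q$-norm of a vector and the Schatten $q$-norm of a matrix, and $\scp{\cdot}{\cdot}$ for the trace inner product. Indicator functions are denoted by $\I$, and $\avg$ is the uniform average over a finite set or multiset. The matrix $J$ replaces each entry of a vector by the average of all entries. Inputs and outputs of algorithms have rational real and imaginary parts.

\section{Limits of regularization under the trace constraint}\label{sec:main}

\subsection{Main result}

We reduce from the NP-complete problem of deciding whether a graph is $4$-colorable.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there are an integer $C$ and a deterministic polynomial-time algorithm with the following properties. Given a graph $G$, the algorithm outputs a vector $\Y\in\mathbb Q^n$ and rational symmetric $m\times m$ matrices $X_1,\dots,X_n$ with $\|X_i\|_\infty\le1$ and $n\le3m^2$.
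\begin{itemize}
\item[(a)] If $G$ is $4$-colorable, then $\X(B^*)=\Y$ for some $B^*\in\Dm$ of rank one.
\item[(b)] If $G$ is not $4$-colorable, then every $B\in\Dm$ with
\begin{equation}\label{eq:fit}
\|\X(B)-\Y\|_\infty\le m^{-C}
\end{equation}
satisfies $\|B\|_2^2\le m^{-1+\eps}$.
\end{itemize}
\end{theorem}

Every element of $\Dm$ has purity between $1/m$ and $1$. Any fit is therefore within a factor $m$ of the purest one, and the exponent in Theorem~\ref{thm:main} cannot be improved.

The tolerance in \eqref{eq:fit} has to be polynomially small. Indeed, take an exact fit, sample $r$ of its rank-one eigenprojectors with the eigenvalues as probabilities, and average them. The result has rank at most $r$, and by Hoeffding's inequality its residual is $O(\sqrt{\log(n)/r})$ with high probability.

\subsection{Consequences for estimation}

The theorem describes the whole set of fits, so it applies to all the schemes of \S\ref{sec:intro} at once.

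\begin{prop}\label{prop:cons}
Let $\eps$ and $C$ be as in Theorem~\ref{thm:main}. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm accomplishes either of the following tasks for all data $\Y=\X(B^*)$ generated by a pure state $B^*$.
\begin{itemize}
\item[(i)] Return $B\in\Dm$ satisfying \eqref{eq:fit} and at least one of
\begin{gather*}
\operatorname{rank}(B)<m^{1-\eps},\qquad \|B\|_2^2>m^{-1+\eps},\qquad \|B\|_\infty>m^{-(1-\eps)/2},\\
-\tr(B\log B)<(1-\eps)\log m,\qquad \tr(B^q)<m^{(1-q)(1-\eps)}\ \text{ for some }q\in(0,1).
\end{gather*}
\item[(ii)] For $\lambda=m^{-2C}/(2n)$, return a feasible point of \eqref{eq:pen} or \eqref{eq:dan} whose objective is below $m^{-1+\eps}$ times the optimal value. (The optimal values are $-\lambda$ and $-1$.)
\end{itemize}
Moreover, unless $\mathrm{NP}=\mathrm{RP}$, there are no constants $\gamma_1,\gamma_2>0$ for which a randomized polynomial-time algorithm accomplishes the following task.
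\begin{itemize}
\item[(iii)] Given any $X_i$ with $\|X_i\|_\infty\le1$, and the values $\scp{X_i}{B^*}$ of any pure state plus independent $N(0,1)$ errors, return $B\in\Dm$ such that with probability at least $2/3$,
\[
\|\X(B-B^*)\|_2^2/n\le m^{\gamma_1}n^{-\gamma_2}\qquad\text{and}\qquad\|B\|_2^2>m^{-1+\eps}.
\]
\end{itemize}
\end{prop}

In (iii) the algorithm reads polynomially many bits of each response. ERM meets the first requirement of (iii) with $\gamma_2=1/2$, and least squares over the pure states meets both. The obstruction is thus computational.

A feasible semidefinite system with $n$ equations always has a solution of rank $O(\sqrt n)$ (Barvinok, 1995; Pataki, 1998). Since $n\le3m^2$ in Theorem~\ref{thm:main}, the exponent $1/2$ cannot be lowered in polynomial time unless $\mathrm P=\mathrm{NP}$, even when a solution of rank one is promised.

\subsection{Comparison to the vector case}

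Let $\mathcal P\subseteq\Delta^p$ be a polytope. A maximizer $\widehat\beta$ of the $\ell_\infty$-norm over $\mathcal P$ is found by $p$ linear programs. Every $\beta\in\mathcal P$ satisfies $\|\beta\|_2^2\le\|\beta\|_\infty\le\|\widehat\beta\|_2$, and $\|\widehat\beta\|_2\ge p^{-1/2}$. Hence
\[
\|\widehat\beta\|_2^2\ \ge\ p^{-1/2}\max_{\beta\in\mathcal P}\|\beta\|_2^2 .
\]
For vectors, the trivial factor $p$ can thus be reduced to $\sqrt p$. Theorem~\ref{thm:main} shows that the matrix problem is strictly harder to approximate. In particular, its gap cannot be obtained by placing a vector problem on the diagonal.

\section{Matrix-valued moments}\label{sec:moments}

\subsection{Approach}

Let $G$ have vertices $1,\dots,k$ and edge set $E$. By adding isolated vertices we may assume that $k$ exceeds any given constant. An assignment of four colors is an element $x=(x_1,\dots,x_k)$ of $\Gamma=(\F_2^2)^k$. Every function $f:\Gamma\to\R$ has a unique expansion $f=\sum_{\alpha\in\Gamma}\widehat f(\alpha)\chi_\alpha$ in the characters $\chi_\alpha(x)=(-1)^{\alpha\cdot x}$. For a subspace $H\subseteq\Gamma$ put
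\[
a_H=\avg_{\alpha\in H}\chi_\alpha .
\]
This is the indicator of $H^\perp$, and $a_Ha_{H'}=a_{H+H'}$. Let $U_i$ be the subspace of vectors supported on the $i$th pair of coordinates, so that $a_{U_i}(x)=\I(x_i=0)$.

Fix a set $\Lambda\subseteq\Gamma$ containing all $U_i$; it is specified in \S\ref{sec:poly}. Let $\Lambda_d$ be the set of sums of at most $d$ elements of $\Lambda$. We say that $f$ has \emph{degree} at most $d$ if $\widehat f$ is supported in $\Lambda_d$. The degree of a product is at most the sum of the degrees.

\begin{defn}
A \emph{moment family} of order $d\ge2$ and size $w$ consists of real symmetric $w\times w$ matrices $M_\alpha$, $\alpha\in\Lambda_{2d}$, such that the block matrix $(M_{\alpha+\alpha'})_{\alpha,\alpha'\in\Lambda_d}$ is positive semidefinite. For $f$ of degree at most $2d$ we put
\[
M[f]=\sum_\alpha\widehat f(\alpha)M_\alpha,\qquad \E[f]=\sum_\alpha\widehat f(\alpha)\|M_\alpha\|_2^2 .
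\]
The \emph{defect} of $M$ is $\df(M)=\sum_{\{i,j\}\in E}\tr M[\I(x_i=x_j)]$.
\end{defn}

This is a matrix-valued version of the relaxation of Lasserre (2001). By definition, $M[f^2]\succeq0$ whenever $f$ has degree at most $d$. In particular $\df(M)\ge0$. A proper coloring $x$ and a vector $\psi\in\R^w$ give the family $M_\alpha=\chi_\alpha(x)\psi\psi^\top$, whose defect is zero and whose block matrix has rank at most one.

To interpret $\E$, suppose that $w=1$ and that $M$ consists of the moments of a random assignment $x$. Then $\E[f]$ is the expectation of $f(x+x')$, where $x'$ is an independent copy of $x$. Thus $\E[a_H]$ is the probability that the two copies agree on all linear forms in $H$. Two features of this picture hold in general.

\begin{prop}\label{prop:basic}
Let $M$ be a moment family of order $d$.
\begin{itemize}
\item[(i)] $\E[f^2]\ge0$ for every $f$ of degree at most $d$.
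\item[(ii)] If $H\subseteq\Lambda_d$ is a subspace, then $\E[a_H]=\sum_c\|M[\I_c]\|_2^2$, where $c$ runs over the cosets of $H^\perp$.
\end{itemize}
\end{prop}

\subsection{Rounding}

If $G$ has no proper coloring, then two copies that agree on $H$ must still disagree at some vertex with noticeable probability. The next statement makes this precise. Its constant depends neither on $H$ nor on the size $w$.

\begin{prop}\label{prop:round}
Suppose that $G$ is not $4$-colorable. For every moment family of order $d$ and every subspace $H\subseteq\Lambda_{d-2}$,
\[
\E[a_H]\le2500\,k^{12}\Big(\sum_{i=1}^k\E[a_H(1-a_{U_i})]+\tr(M_0)\df(M)\Big).
\]
\end{prop}

\section{A polynomial loss of purity}\label{sec:poly}

We now choose subspaces $H$ of logarithmic dimension for which the sum in Proposition~\ref{prop:round} is very small on average. For a true expectation, any good hash family would do. Since $\E$ is only known to be non-negative on squares of bounded degree, we need a family whose quality can be proved with such squares. We use two known facts.

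\begin{itemize}
\item[(F1)] For every $N$ there are eight explicit permutations of $\mathbb Z_N^2$ whose permutation matrices have a symmetric average $A_0$ with $\|A_0-J\|_\infty\le5\sqrt2/8$ (Gabber and Galil, 1981; Hoory et al., 2006, \S8).
\item[(F2)] For every $D$ there is a linear code in $\F_2^D$ of dimension at least $3D/4$ whose non-zero words have weight at least $D/25$. This is the Gilbert--Varshamov bound.
\end{itemize}

Let $V=\mathbb Z_N^2$, where $N$ is a power of two and $k\le|V|<4k$. Put $D=8^{50}$ and $A=A_0^{50}$. Then $A$ is the average of the matrices of $D$ permutations $g_1,\dots,g_D$ of $V$, and $\|A-J\|_\infty\le1/400$. For each $v\in V$ and $i\le D$, draw an arc from $v$ to $g_i(v)$. There are $D$ outgoing and $D$ incoming arcs at each vertex, and a loop counts as both.

Consider the labelings of the arcs by bits such that, at every vertex, the outgoing word and the incoming word both lie in the code of (F2). They form a linear space of dimension at least $|V|D/2\ge2k$. Gaussian elimination yields a linear map from $\Gamma$ into this space under which each of the $2k$ bits of $x$ appears on some arc. Write the bit on arc $e$ as $\alpha_e\cdot x$. Let $H_v$ be the span of the $2D$ vectors $\alpha_e$ at $v$, and abbreviate $a_v=a_{H_v}$.

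Let $\ell=\lceil\log_2k\rceil$, and define
\[
\mu=\avg_{(v_1,\dots,v_\ell)}a_{v_1}\cdots a_{v_\ell},
\]
where the average is over the $|V|D^{\ell-1}$ walks along $\ell-1$ arcs. Each $a_v$ is the average of $\chi_\alpha$ over the $4^D$ subset sums $\alpha$ of the vectors $\alpha_e$ at $v$. Hence $\mu$ is an average of $Q=|V|D^{\ell-1}4^{D\ell}$ characters. As $Q=2^b$ is a power of two, we may write
\begin{equation}\label{eq:mu}
\mu=\avg_{u\in\F_2^b}\chi_{\alpha(u)} .
\end{equation}
From now on,
\[
\Lambda=\{\alpha(u):u\in\F_2^b\}\cup U_1\cup\dots\cup U_k .
\]
This set has polynomial size. It contains $H_{v_1}+\dots+H_{v_j}$ for every walk with $j\le\ell$ vertices. In particular, $\mu$ has degree at most one. Finally, put
\[
\zeta=(399/400)^\ell,\qquad \kappa=5000\,k^{13}|V| .
\]

\begin{prop}\label{prop:poly}
Suppose that $G$ is not $4$-colorable. For every moment family of order $d$ and every integer $r$ with $0\le2r\le d-2$,
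\[
\E[\mu^{2r}]\le\kappa\big(\zeta^{2r}\|M_0\|_2^2+\tr(M_0)\df(M)\big).
\]
\end{prop}

\section{From a polynomial loss to the optimal one}\label{sec:opt}

The function $\mu^r$ is an average of $Q^r$ characters, and $\zeta^2$ is only a small power of $1/Q$. We now construct an average $\nu$ of $P$ characters for which $\E[\nu^2]$ is almost as small as $\E[1]/P$. We use one more known fact.

\begin{itemize}
\item[(F3)] For every $N$ and $\zeta\in(0,1)$, one can construct in time polynomial in $N/\zeta$ a multiset $\mathcal B\subseteq\F_2^N$ with $|\mathcal B|\le(2N/\zeta)^2$ on which every non-constant character has average at most $\zeta$ in absolute value (Alon et al., 1992).
\end{itemize}

Fix integers $t\ge s\ge4$. Take $\mathcal B$ from (F3) in the space $(\F_2^b)^s$, and let $R$ be the rotation $R(y_1,\dots,y_s)=(y_2,\dots,y_s,y_1)$. A tuple $\omega=(y^1,h_1,\dots,h_{t-1})\in(\F_2^b)^s\times\mathcal B^{t-1}$ determines a sequence $y^{i+1}=Ry^i+h_i$ and a vector
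\[
\sigma(\omega)=\alpha(y^1_1)+\alpha(y^2_1)+\dots+\alpha(y^t_1)\in\Lambda_t .
\]
There are $P=Q^s|\mathcal B|^{t-1}$ such tuples. The \emph{output} of a moment family of order at least $t$ and size $w$ is the $Pw\times Pw$ matrix
\[
\rho(M)=\frac1P\big(M_{\sigma(\omega)+\sigma(\omega')}\big)_{\omega,\omega'} .
\]
It depends linearly on $M$ and satisfies
\begin{equation}\label{eq:purity}
\tr\rho(M)=\tr M_0,\qquad \|\rho(M)\|_2^2=\E[\nu^2],\quad\text{where }\nu=\avg_\omega\chi_{\sigma(\omega)} .
\end{equation}

\begin{prop}\label{prop:opt}
For every $s\ge4$ there is an integer $t\ge s$ such that the following holds for all sufficiently large $k$. The number $P$ is bounded by a polynomial in $k$, and $k\le|\Lambda|\le P$. If $G$ is not $4$-colorable, then every moment family of order $d=2t+2$, of any size, satisfies
\[
\|\rho(M)\|_2\le P^{-(1-3/s)/2}\,\|M_0\|_2+\sqrt{P\tr(M_0)\df(M)} .
\]
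\end{prop}

\section{Construction of the measurements}\label{sec:meas}

The block matrix of a moment family is much larger than its output, and it has to be stored inside $B$ as well. To make this overhead negligible, we use the output of one family as the zeroth moment of the next. The gains of the stages then multiply, while the overhead enters only once.

Let $s=\lceil5/\eps\rceil$, and take $t,d,P$ from Proposition~\ref{prop:opt}. Put $L=|\Lambda_d|\le P^d$ and $N=s(d+1)$. The unknown matrix $B$ has a diagonal block $B_0$ of dimension $P^N$ and diagonal blocks $B_i$ of dimension $LP^{i-1}$, $i=1,\dots,N$. Its dimension is
\begin{equation}\label{eq:m}
m=P^N+L\sum_{i=1}^NP^{i-1}\le P^{N+d+1}=P^{N(1+1/s)} .
\end{equation}

We describe the equations for real symmetric $B$. For $i\ge1$, divide $Z^i=mNL\,B_i$ into square blocks $Z^i(\alpha,\alpha')$ of dimension $P^{i-1}$, indexed by $\alpha,\alpha'\in\Lambda_d$. For each $\xi\in\Lambda_{2d}$ fix one representation $\xi=\alpha+\alpha'$, and let $W^i_\xi$ be the symmetric part of the corresponding block. The expressions $\df(W^i)$ and $\rho(W^i)$ are defined by the same formulas as before and are linear in $B$. We impose the following equations, entry by entry:
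\begin{align}
&Z^i(\alpha,\alpha')=W^i_{\alpha+\alpha'}\qquad(1\le i\le N,\ \ \alpha,\alpha'\in\Lambda_d),\label{eq:E1}\\
&\df(W^i)=0\qquad(1\le i\le N),\label{eq:E2}\\
&W^1_0=1,\qquad W^{i+1}_0=\rho(W^i)\quad(1\le i<N),\qquad B_0=(1-1/m)\,\rho(W^N).\label{eq:E3}
\end{align}
No condition is placed on the off-diagonal blocks of $B$.

Each of the three lines contains at most $m^2$ scalar equations. Every equation has the form $\scp XB=Y$, where $X$ is rational and symmetric and its entries are bounded by an absolute power of $m$. We divide all equations by $m^{c_0}$, where the absolute constant $c_0$ is chosen so that $\|X\|_\infty\le1$ afterwards. This defines $\X$ and $\Y$.

\section{Conclusion}

Non-convex regularizers carry over readily from the simplex to density matrices, but their worst-case guarantees do not. For vectors, linear programming approximates the largest squared $\ell_2$-norm within $\sqrt p$. For matrices, the trivial factor $m$ is optimal up to $m^\eps$, even when the data come from a pure state. A guarantee that an efficient method improves substantially on ERM in purity, entropy or rank therefore needs assumptions beyond the low rank of the target.

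The measurements constructed here are artificial, and the degree of the polynomial running time is very large. The result does not conflict with the good performance observed for random Pauli measurements. We do not know whether it holds for worst-case sets of Pauli measurements. For the spectral norm we obtain a gap of $m^{1/2-\eps}$, and we do not know whether this exponent is optimal.

\appendix

\section{Proof of Proposition~\ref{prop:basic}}

(i) Factor the block matrix as $M_{\alpha+\alpha'}=T_\alpha^\top T_{\alpha'}$ for $\alpha,\alpha'\in\Lambda_d$. Then $\|M_{\alpha+\alpha'}\|_2^2=\scp{T_\alpha T_\alpha^\top}{T_{\alpha'}T_{\alpha'}^\top}$, and so
\[
\E[f^2]=\Big\|\sum_\alpha\widehat f(\alpha)\,T_\alpha T_\alpha^\top\Big\|_2^2\ge0 .
\]
(ii) Each $\chi_\alpha$ with $\alpha\in H$ takes a constant value $\chi_\alpha(c)$ on a coset $c$, and $\I_c=|H|^{-1}\sum_{\alpha\in H}\chi_\alpha(c)\chi_\alpha$. For $\alpha,\alpha'\in H$ we have $\sum_c\chi_\alpha(c)\chi_{\alpha'}(c)=|H|\,\I(\alpha=\alpha')$. Therefore $\sum_c\|M[\I_c]\|_2^2=|H|^{-1}\sum_{\alpha\in H}\|M_\alpha\|_2^2=\E[a_H]$. \qed

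\section{Proof of Proposition~\ref{prop:round}}

In this section $p,q$ range over the four colors.

\begin{lemma}\label{lem:round}
Suppose that $G$ is not $4$-colorable. For $i\ne j$, let $S_{ij}^{pq}=S_{ji}^{qp}$ be real positive semidefinite matrices with $\sum_qS_{ij}^{pq}=S_i^p$ and $\sum_pS_i^p=S$. Put
\[
\eta=\sum_{i=1}^k\Big(\|S\|_2^2-\sum_p\|S_i^p\|_2^2\Big)+\sum_{\{i,j\}\in E}\sum_p\scp S{S_{ij}^{pp}} .
\]
Then $\|S\|_2^2\le2500\,k^{12}\eta$.
\end{lemma}

\begin{proof}
All terms of $\eta$ are non-negative, because positive semidefinite matrices have non-negative inner products. We may assume that $\|S\|_2=1$ and $\eta\le1$. The ranges of all the matrices lie in the range of $S$, so we may also assume that $S$ is invertible. Define
\[
F_i^p=S^{-1/2}S_i^pS^{-1/2},\qquad F_{ij}^{pq}=S^{-1/2}S_{ij}^{pq}S^{-1/2},\qquad K_i^p=(F_i^p)^{1/2}.
\]
Then $\sum_pF_i^p=I$ and $0\preceq F_i^p\preceq K_i^p\preceq I$. Moreover,
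\begin{equation}\label{eq:self}
\sum_p\tr(F_i^pSF_i^pS)=\sum_p\|S_i^p\|_2^2\ge1-\eta .
\end{equation}
We give finite arrays of matrices the Euclidean norm of all their entries. The maps $T\mapsto(K_i^pT)_p$ and $T\mapsto(TK_i^p)_p$ are isometries. Put $\varrho=2\eta^{1/4}$.

\emph{Step 1: moving a factor across $S$.} Since $K_i^p\succeq F_i^p\succeq0$, we have $\tr(K_i^pSK_i^pS)\ge\tr(F_i^pSF_i^pS)$. By \eqref{eq:self},
\begin{equation}\label{eq:move}
\sum_p\|K_i^pS-SK_i^p\|_2^2=2-2\sum_p\tr(K_i^pSK_i^pS)\le2\eta\le\varrho^2 .
\end{equation}

\emph{Step 2: two factors next to $S$.} Fix $i\ne j$. The array $T^{pq}=S(F_{ij}^{pq})^{1/2}$ has norm one. From $(I-K_i^p)^2\preceq I-F_i^p$ and \eqref{eq:self},
\[
\sum_{p,q}\|(I-K_i^p)T^{pq}\|_2^2\le\sum_p\tr\big((I-F_i^p)SF_i^pS\big)\le\eta .
\]
The same bound holds with $K_j^q$ in place of $K_i^p$. Hence $(K_i^pK_j^qT^{pq})_{p,q}$ is within $2\sqrt\eta$ of $(T^{pq})_{p,q}$, and
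\[
\sum_{p,q}\scp{K_i^pK_j^qS}{SF_{ij}^{pq}}=\sum_{p,q}\scp{K_i^pK_j^qT^{pq}}{T^{pq}}\ge1-2\sqrt\eta .
\]
Both arrays on the left have norm at most one. It follows that
\begin{equation}\label{eq:pair}
\sum_{p,q}\|K_i^pK_j^qS-SF_{ij}^{pq}\|_2^2\le4\sqrt\eta=\varrho^2 .
\end{equation}
By symmetry the same holds for $K_j^qK_i^pS$. The two orders of the factors therefore give arrays within $2\varrho$ of each other.

\emph{Step 3: all factors.} For a permutation $\pi$ of the vertices, consider the array
\[
\Phi_\pi=\big(K_{\pi(k)}^{x_{\pi(k)}}\cdots K_{\pi(1)}^{x_{\pi(1)}}S\big)_{x\in\Gamma},
\]
which has norm one. Exchanging two adjacent factors changes it by at most $2k\varrho$. To see this, move the at most $k-2$ factors between them and $S$ to the right of $S$, one at a time, using \eqref{eq:move}. Then exchange the two factors by Step 2, and move the others back. In each operation the remaining factors act as isometries.

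Let $\{i,j\}\in E$. Starting from $\Phi_{\mathrm{id}}$, at most $2k$ exchanges bring the factors of $i$ and $j$ next to $S$. We then replace $K_i^{x_i}K_j^{x_j}S$ by $SF_{ij}^{x_ix_j}$, which costs at most $\varrho$ by \eqref{eq:pair}. In the resulting array, the components with $x_i=x_j$ have total squared norm
\[
\sum_p\|SF_{ij}^{pp}\|_2^2\le\sum_p\tr(SF_{ij}^{pp}S)=\sum_p\scp S{S_{ij}^{pp}}\le\eta\le\varrho^2 .
\]
So the part of $\Phi_{\mathrm{id}}$ with $x_i=x_j$ has norm at most $(4k^2+2)\varrho\le5k^2\varrho$. Every $x\in\Gamma$ has a monochromatic edge, and $|E|\le k^2/2$. Consequently
\[
1\le\frac{k^2}2\cdot25k^4\varrho^2=50k^6\sqrt\eta .\qedhere
\]
\end{proof}

To prove the proposition, apply the lemma for each coset $c$ of $H^\perp$ to
\[
S_{ij}^{pq}=M[\I_c\,\I(x_i=p,x_j=q)],\qquad S_i^p=M[\I_c\,\I(x_i=p)],\qquad S=M[\I_c].
\]
The functions in brackets have degree at most $d$ and equal their own squares, so these matrices are positive semidefinite. Now sum the resulting inequalities over $c$.

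By Proposition~\ref{prop:basic}(ii), the terms $\|S\|_2^2$ add up to $\E[a_H]$. The non-empty sets $c\cap\{x_i=p\}$ are exactly the cosets of $(H+U_i)^\perp$, so the terms $\sum_p\|S_i^p\|_2^2$ add up to $\E[a_Ha_{U_i}]$. Finally, $0\preceq S\preceq M_0$ gives $\scp S{S_{ij}^{pp}}\le\tr(M_0)\tr(S_{ij}^{pp})$. The sum of these bounds over $c$, $p$ and the edges is $\tr(M_0)\df(M)$. \qed

\section{Proof of Proposition~\ref{prop:poly}}

The case $r=0$ holds because $\E[1]=\|M_0\|_2^2$. Let $r\ge1$.

Write $f\sqsubseteq g$ if $g-f$ is a sum of squares of functions of degree at most two. By Proposition~\ref{prop:basic}(i),
\begin{equation}\label{eq:sos}
f\sqsubseteq g\quad\Longrightarrow\quad\E[fh^2]\le\E[gh^2]\quad\text{for every $h$ of degree at most $d-2$}.
\end{equation}
(We only use this for $f,g$ of degree at most four, so both sides are defined.) A non-negative function whose Fourier transform is supported in a subspace $H$ is constant on the cosets of $H^\perp$, and so is its square root. Therefore a pointwise inequality $f\le g$ implies $f\sqsubseteq g$ whenever $\widehat f$ and $\widehat g$ are supported in a subspace $H_v+H_{v'}\subseteq\Lambda_2$.

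\emph{Step 1: inequalities for the code.} Put $b_v=1-a_v$ and $\tau=\avg_vb_v$. Let $z_e=(1-\chi_{\alpha_e})/2$ be the bit on arc $e$. Thus $b_v$ indicates that some arc at $v$ carries a one, in which case at least $D/25$ of them do. For every vertex $v$, and every arc $e$ from $v$ to $v'$, we obtain
\[
\frac{b_v}{50}\sqsubseteq\frac1{2D}\sum_{e'\text{ at }v}z_{e'},\qquad z_e\sqsubseteq b_vb_{v'} .
\]
Averaging gives $\tau/50\sqsubseteq\avg_ez_e\sqsubseteq|V|^{-1}\sum_{v,v'}A_{vv'}b_vb_{v'}$. The matrix $J+I/400-A$ is positive semidefinite, and $b_v^2=b_v$. Hence
\[
|V|^{-1}\sum_{v,v'}A_{vv'}b_vb_{v'}\sqsubseteq\tau^2+\tau/400 .
\]
Since $0\sqsubseteq\tau$, it follows that
\begin{equation}\label{eq:dist}
\tau/100\sqsubseteq\tau^2 .
\end{equation}
The two bits of $x_i$ appear on arcs at some vertices $v$ and $v'$. So $U_i\subseteq H_v+H_{v'}$, and
\begin{equation}\label{eq:sys}
1-a_{U_i}\sqsubseteq b_v+b_{v'}\sqsubseteq2|V|\tau .
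\end{equation}

\emph{Step 2: contraction in a weighted seminorm.} The bilinear form $(f,g)\mapsto\E[\tau fg]$ is positive semidefinite on functions of degree at most $d-1$, because $\tau=\avg_vb_v^2$. For an array $\f=(f_v)_{v\in V}$ of such functions, put
\[
\|\f\|_\tau^2=\avg_v\E[\tau f_v^2].
\]
A real matrix acting on the index $v$ multiplies this seminorm by at most its spectral norm. Let $\Pi\f=(a_vf_v)_v$.

Suppose that the entries of $\f$ have degree at most $d-2$. We have $\tau a_v\sqsubseteq\tau$, since $\tau b_v=\avg_u(b_ub_v)^2$. So \eqref{eq:sos} gives $\|\Pi\f\|_\tau\le\|\f\|_\tau$. With $\bar f=\avg_vf_v$, \eqref{eq:dist} and \eqref{eq:sos} give
\[
\|\Pi J\f\|_\tau^2=\E[\tau(1-\tau)\bar f^2]\le0.99\,\E[\tau\bar f^2]\le0.99\,\|\f\|_\tau^2 .
\]
Consequently,
\begin{equation}\label{eq:contr}
\|\Pi A\f\|_\tau\le\|\Pi J\f\|_\tau+\|\Pi(A-J)\f\|_\tau\le\Big(\sqrt{0.99}+\frac1{400}\Big)\|\f\|_\tau\le\frac{399}{400}\|\f\|_\tau .
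\end{equation}

Now let all entries of $\f$ equal one function $f$ of degree at most $d-3$. For $j\le\ell$, every entry of $(\Pi A)^j\f$ is $f$ times an average of products $a_{v_1}\cdots a_{v_j}$ along walks. By the choice of $\Lambda$, it has degree at most $d-2$. So \eqref{eq:contr} can be applied $\ell$ times. Since all entries of $J(\Pi A)^\ell\f$ equal $\mu f$, we obtain $\E[\tau\mu^2f^2]\le\zeta^2\E[\tau f^2]$. Taking $f=1,\mu,\dots,\mu^{r-1}$ and using $\tau\sqsubseteq1$ yields
\begin{equation}\label{eq:taumu}
\E[\tau\mu^{2r}]\le\zeta^{2r}\|M_0\|_2^2 .
\end{equation}

\emph{Step 3: removing the weight.} The function $\mu^{2r}$ is an average of functions $a_H$, where $H\subseteq\Lambda_{2r}\subseteq\Lambda_{d-2}$ is the sum of the spaces $H_v$ along $2r$ walks. For each such $H$, combine Proposition~\ref{prop:round} with \eqref{eq:sys}, using \eqref{eq:sos} with $h=a_H=a_H^2$. This gives
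\[
\E[a_H]\le2500\,k^{12}\big(2k|V|\,\E[\tau a_H]+\tr(M_0)\df(M)\big).
\]
Average over $H$ and apply \eqref{eq:taumu}. \qed

\section{Proof of Proposition~\ref{prop:opt}}

\emph{Step 1: choice of $t$.} We have $k^{2D}\le Q\le(8D4^D)^\ell$. So there is an absolute integer $c_1\ge1$ with $Q\le\zeta^{-c_1}$. Put $t=c_1s^2$. Since $b=O(\ell)$ and $\kappa\le20000\,k^{14}$, for all sufficiently large $k$ we have
\[
2bs\le\zeta^{-1/s},\qquad 4^t\kappa\le Q\le Q^s\le\zeta^{-t/s},\qquad k\le|\Lambda|\le Q+4k\le Q^s\le P .
\]
By (F3), $P\le\zeta^{-t/s}\zeta^{-2t(1+1/s)}=\zeta^{-t(2+3/s)}$. This is polynomial in $k$, because $\zeta^{-1}\le2k$. We also obtain
\begin{equation}\label{eq:param}
4^t\kappa\le P,\qquad 4^t\kappa\,\zeta^{2t(1-1/s)}\le\zeta^{t(2-3/s)}\le P^{-(2-3/s)/(2+3/s)}\le P^{-1+3/s}.
\end{equation}

\emph{Step 2: an expansion of $\nu$.} Consider arrays $\f=(f_y)$ of functions on $\Gamma$, indexed by $y\in(\F_2^b)^s$. Define
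\[
(T\f)_y=\avg_{h\in\mathcal B}f_{Ry+h},\qquad(\Sigma\f)_y=\chi_{\alpha(y_1)}f_y .
\]
The matrix $T$ fixes the constant vector. It permutes the non-constant characters of $(\F_2^b)^s$ and multiplies each by a number of absolute value at most $\zeta$. Hence $\|T-J\|_\infty\le\zeta$. With $\bm1$ the array whose entries are the constant function one, let
\[
\nu_i=\avg_y\big(\Sigma(T\Sigma)^{i-1}\bm1\big)_y,\qquad\theta_i=\avg_y\big(\Sigma((T-J)\Sigma)^{i-1}\bm1\big)_y .
\]
Both functions have degree at most $i$. The function $\nu_i$ is the average of $\chi_{\alpha(y_1^1)}\cdots\chi_{\alpha(y_1^i)}$ over $\omega$, so $\nu_t=\nu$. Writing each $T$ as $J+(T-J)$ gives the pointwise identity
\begin{equation}\label{eq:comp}
\nu_i=\sum_{i_1+\dots+i_j=i}\theta_{i_1}\cdots\theta_{i_j},
\end{equation}
where the sum is over the $2^{i-1}$ ways of writing $i$ as an ordered sum of positive integers.

For $i\le s$, the block $y_1^i$ equals $y_i^1$ plus a vector that depends only on $h_1,\dots,h_{i-1}$. Thus $y_1^1,\dots,y_1^s$ are independent and uniform when $\omega$ is uniform. By \eqref{eq:mu}, $\nu_i=\mu^i$ for $i\le s$. Induction in \eqref{eq:comp} now shows that
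\begin{equation}\label{eq:vanish}
\theta_1=\mu,\qquad\theta_2=\dots=\theta_s=0 .
\end{equation}

\emph{Step 3: the bound.} By Proposition~\ref{prop:basic}(i), $\|f\|_\E=\E[f^2]^{1/2}$ is a seminorm on functions of degree at most $d$. Extend it to arrays by $\|\f\|_\E^2=\avg_y\|f_y\|_\E^2$. As long as all degrees are at most $d$, the map $\Sigma$ preserves this seminorm, $T-J$ multiplies it by at most $\zeta$, and averaging does not increase it. Starting from the constant array with entries $f$, we find
\begin{equation}\label{eq:theta}
\|\theta_if\|_\E\le\zeta^{i-1}\|f\|_\E\qquad\text{for $f$ of degree at most $d-i$}.
\end{equation}

Consider a non-zero term of \eqref{eq:comp} for $i=t$, and let $r$ be the number of its indices that equal one. By \eqref{eq:vanish}, every other index $i'$ exceeds $s$, and so $i'-1\ge i'(1-1/s)$. These indices add up to $t-r$. Since $2r\le2t=d-2$, \eqref{eq:theta} and Proposition~\ref{prop:poly} bound the seminorm of the term by
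\[
\zeta^{(t-r)(1-1/s)}\|\mu^r\|_\E\le\sqrt\kappa\,\Big(\zeta^{t(1-1/s)}\|M_0\|_2+\sqrt{\tr(M_0)\df(M)}\Big).
\]
There are fewer than $2^t$ terms, and $\|\rho(M)\|_2=\|\nu\|_\E$ by \eqref{eq:purity}. The claim follows from the triangle inequality and \eqref{eq:param}. \qed

\section{Proof of Theorem~\ref{thm:main}}

We use the construction of \S\ref{sec:meas}. The numbers $s,t,d,N$ depend only on $\eps$, and the code in (F2) has constant length. All sets involved have size polynomial in $k$ and can be listed in polynomial time. We take $k$ large, so that $k,P,L,N\le m$.

\medskip\noindent(a) Let $x$ be a proper coloring. Define the unit vector $\phi=P^{-1/2}(\chi_{\sigma(\omega)}(x))_\omega$, and put $\psi_0=1$ and $\psi_i=\phi\otimes\psi_{i-1}$. For $i=1,\dots,N$ let
\[
u_i=(mNL)^{-1/2}\,(\chi_\alpha(x))_{\alpha\in\Lambda_d}\otimes\psi_{i-1},
\]
and let $u_0=(1-1/m)^{1/2}\psi_N$. The concatenation $u=(u_0,u_1,\dots,u_N)$ is a unit vector.

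For $B^*=uu^\top$ we have $Z^i(\alpha,\alpha')=\chi_{\alpha+\alpha'}(x)\psi_{i-1}\psi_{i-1}^\top$, which gives \eqref{eq:E1}. Next, $W^i[f]=f(x)\psi_{i-1}\psi_{i-1}^\top$ and $x$ is proper, which gives \eqref{eq:E2}. Finally, $\rho(W^i)=\psi_i\psi_i^\top$, which gives \eqref{eq:E3}.

\medskip\noindent(b) Suppose first that $B\in\Dm$ is real and satisfies each scalar equation in \eqref{eq:E1}--\eqref{eq:E3} up to an error $e\le1$. Below, $c$ denotes an absolute constant that may change from one occurrence to the next.

The block matrix $(W^i_{\alpha+\alpha'})$ differs from $Z^i\succeq0$ by at most $e$ in each entry, and hence by at most $me$ in spectral norm. Put
\[
M_0^i=W_0^i+meI,\qquad M^i_\xi=W^i_\xi\quad(\xi\ne0).
\]
As $\alpha+\alpha'=0$ exactly when $\alpha=\alpha'$, this adds $meI$ to the block matrix. So $M^i$ is a moment family of order $d$. The entries of $B$ are at most one in absolute value, and $\df$ and $\rho$ are linear maps with polynomially bounded coefficients. Therefore
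\[
\tr M_0^i\le m^c,\qquad\df(M^i)\le m^ce,\qquad\|\rho(M^i)-\rho(W^i)\|_2\le m^ce .
\]
With $\delta=P^{-(1-3/s)/2}\le1$, Proposition~\ref{prop:opt} now yields
\[
\|\rho(W^i)\|_2\le\delta\,\|W_0^i\|_2+m^c\sqrt e .
\]
We apply this for $i=1,\dots,N$ and use \eqref{eq:E3} between the stages. Together with $\tr\rho(W^i)=\tr W_0^i$, this gives
\[
\|B_0\|_2\le\delta^N+m^c\sqrt e,\qquad\tr B_0\ge1-1/m-m^ce .
\]

Write $B=TT^\top$, and split $T$ into the rows $T_0$ that belong to $B_0$ and the remaining rows $T_1$. Then
\[
\|B\|_2=\|T_0^\top T_0+T_1^\top T_1\|_2\le\|B_0\|_2+\tr(T_1T_1^\top)=\|B_0\|_2+1-\tr B_0 .
\]
So there is an absolute integer $c_2$ such that $e\le m^{-c_2}$ implies $\|B\|_2\le\delta^N+3/m$. By \eqref{eq:m},
\[
\delta^{2N}=P^{-N(1-3/s)}\le m^{-(1-3/s)/(1+1/s)}\le m^{-1+4/s}.
\]
Hence $\|B\|_2^2\le16\,m^{-1+4/s}$ for every real $B\in\Dm$ that satisfies \eqref{eq:fit} with $C=\lceil c_0\rceil+c_2$.

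Finally, let $B\in\Dm$ be complex and satisfy \eqref{eq:fit}. Its real part $B'=(B+\bar B)/2$ lies in $\Dm$. It has the same measurements as $B$, because the $X_i$ are real and symmetric. Since $\scp B{\bar B}\ge0$,
\[
\|B\|_2^2\le\scp B{B+\bar B}=2\|B'\|_2^2\le32\,m^{-1+4/s}.
\]
For sufficiently large $k$ this is at most $m^{-1+5/s}\le m^{-1+\eps}$. \qed

\section{Proof of Proposition~\ref{prop:cons}}

Given a graph $G$, construct the data of Theorem~\ref{thm:main}. Call $B\in\Dm$ a \emph{certificate} if it satisfies \eqref{eq:fit} and $\|B\|_2^2>m^{-1+\eps}$. This can be checked in polynomial time. By the theorem, a certificate exists only if $G$ is $4$-colorable. It therefore suffices to show that an algorithm for any of the three tasks produces a certificate when $G$ is $4$-colorable. We then run it for its polynomial time bound and accept exactly when its output is a certificate.

(i) The R\'enyi entropy $(1-q)^{-1}\log\tr(B^q)$ is non-increasing in $q$. Its limits at $q=0$ and $q=1$ are $\log\operatorname{rank}(B)$ and $-\tr(B\log B)$, and its value at $q=2$ is $-\log\|B\|_2^2$. Also $\|B\|_2\ge\|B\|_\infty$. Each of the listed conditions thus implies $\|B\|_2^2>m^{-1+\eps}$.

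(ii) For both programs, the bound on the objective implies $\|B\|_2^2>m^{-1+\eps}$. For \eqref{eq:pen} it also implies $R_n(B)\le\lambda$. For \eqref{eq:dan}, convexity gives
\[
R_n(B)\le R_n(B^*)+\scp{\nabla R_n(B)}{B-B^*}\le\lambda\|B-B^*\|_1\le2\lambda .
\]
In both cases $\|\X(B)-\Y\|_\infty^2\le nR_n(B)\le m^{-2C}$.

(iii) Repeat each of the $n$ measurements $r$ times, where $r$ is polynomial in $m$ and $m^{\gamma_1}(rn)^{-\gamma_2}\le m^{-2C}/n$. Add independent standard normal errors to the repeated entries of $\Y$. This does not require knowledge of $B^*$, and the bits read by the algorithm can be sampled in polynomial time up to total variation distance $1/10$. If $G$ is $4$-colorable, then with probability at least $2/3-1/10>1/2$ the output satisfies $\|\X(B)-\Y\|_2^2\le m^{-2C}$ and $\|B\|_2^2>m^{-1+\eps}$. It is then a certificate, so $4$-colorability would lie in RP. \qed

\section*{References}
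\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

M. Ajtai, J. Koml\'os and E. Szemer\'edi (1987). Deterministic simulation in LOGSPACE. \emph{STOC}.

N. Alon, O. Goldreich, J. H{\aa}stad and R. Peralta (1992). Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures and Algorithms} 3.

A. Barvinok (1995). Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete and Computational Geometry} 13.

M. Bellare and P. Rogaway (1995). The complexity of approximating a nonlinear program. \emph{Mathematical Programming} 69.

A. Ben-Aroya and A. Ta-Shma (2011). A combinatorial construction of almost-Ramanujan graphs using the zig-zag product. \emph{SIAM Journal on Computing} 40.

V. Bhattiprolu (2026). Inapproximability of $L_1\to L_2$ subspace distortion. arXiv:2611.22531.

V. Bhattiprolu, V. Guruswami, E. Lee and X. Ren (2025). Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.

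A. Brieden (2002). Geometric optimization problems likely not contained in APX. \emph{Discrete and Computational Geometry} 28.

D. Chawin and I. Haviv (2025). New hardness results for low-rank matrix completion. \emph{MFCS}.

O. Gabber and Z. Galil (1981). Explicit constructions of linear-sized superconcentrators. \emph{Journal of Computer and System Sciences} 22.

D. Gross, Y.-K. Liu, S. Flammia, S. Becker and J. Eisert (2010). Quantum state tomography via compressed sensing. \emph{Physical Review Letters} 105.

V. Guruswami, X. Ren and S. Tang (2026). Strong inapproximability for a promise rank problem. arXiv:2605.11545.

M. Hardt, R. Meka, P. Raghavendra and B. Weitz (2014). Computational limits for matrix completion. \emph{COLT}.

S. Hoory, N. Linial and A. Wigderson (2006). Expander graphs and their applications. \emph{Bulletin of the American Mathematical Society} 43.

T. Ito, H. Kobayashi and K. Matsumoto (2009). Oracularization and two-prover one-round interactive proofs against nonlocal strategies. \emph{IEEE Conference on Computational Complexity}.

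F. G. Jeronimo, T. Mittal, S. Roy and A. Wigderson (2022). Almost Ramanujan expanders from arbitrary expanders via operator amplification. \emph{FOCS}.

F. G. Jeronimo, S. Srivastava and M. Tulsiani (2023). List decoding of Tanner and expander amplified codes from distance certificates. \emph{FOCS}.

J. Kempe, H. Kobayashi, K. Matsumoto, B. Toner and T. Vidick (2011). Entangled games are hard to approximate. \emph{SIAM Journal on Computing} 40.

A. Kyrillidis, S. Becker, V. Cevher and C. Koch (2013). Sparse projections onto the simplex. \emph{ICML}.

J. B. Lasserre (2001). Global optimization with polynomials and the problem of moments. \emph{SIAM Journal on Optimization} 11.

P. Li, S. S. Rangapuram and M. Slawski (2016). Methods for sparse and low-rank recovery under simplex constraints. arXiv:1605.00507.

P. Pardalos and S. Vavasis (1991). Quadratic programming with one negative eigenvalue is NP-hard. \emph{Journal of Global Optimization} 1.

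G. Pataki (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Mathematics of Operations Research} 23.

M. Pilanci, L. El Ghaoui and V. Chandrasekaran (2012). Recovery of sparse probability measures via convex programming. \emph{NIPS}.

M. Sipser and D. Spielman (1996). Expander codes. \emph{IEEE Transactions on Information Theory} 42.

A. Ta-Shma (2017). Explicit, almost optimal, epsilon-balanced codes. \emph{STOC}.

R. M. Tanner (1981). A recursive approach to low complexity codes. \emph{IEEE Transactions on Information Theory} 27.

\endgroup
\end{document}
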